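# Variational Rejection Sampling Overshoots: The Cost of Freezing the Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational rejection sampling (VRS) ascends its bound at a frozen threshold and resets the threshold to control the sampling cost. The resulting bias has been treated as negligible. We determine where this procedure goes. When the log-weights obey a central limit theorem, VRS leaves the ELBO solution in the right direction but travels more than twice the optimal distance, at every acceptance rate and under every reset schedule. Outside degenerate cases, it ends with a worse bound at equal cost than ELBO training followed by rejection. On a Gaussian posterior with two stiff directions, it can fall below mean-field inference *without any rejection* by arbitrarily many nats per dimension, and with infrequent resets it oscillates forever. Changing one scalar baseline in the gradient removes the bias.

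## 1 INTRODUCTION

A simple variational posterior can be improved by spending computation on its samples. Importance weighting combines several of them (Burda et al., 2016). Variational rejection sampling (Grover et al., 2018) passes them through a soft accept-reject test with a threshold $T$. For a fixed model and proposal, lowering $T$ tightens the resulting bound, the R-ELBO, and raises the cost of a sample.

During learning the weights change, so the threshold has to follow them. Grover et al. reset it periodically to a quantile of the negative log-weights. Jankowiak and Phan (2023) adjust it continually to meet a target acceptance rate. Both differentiate the bound as if $T$ were constant. Grover et al. note that this biases the gradient, and neglect the bias because resets are infrequent.

Existing guarantees for VRS concern the bound at fixed parameters, or the estimation of its gradient at fixed $T$; we review them in Section 2. They leave open what the algorithm learns, and whether this is better than training with the ordinary ELBO and switching on rejection afterwards.

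In this work we answer both questions in two high-dimensional regimes. The first covers product models and mean-field fits to well-conditioned Gaussian posteriors. There VRS overshoots the optimum by an explicit factor that depends only on the acceptance rate $\gamma$. The factor is $4.06$ at $\gamma=0.9$, one of the two settings used by Grover et al., and it always exceeds $2$. Since the objective is locally quadratic, VRS ends below the point where it started.

The second regime is a linear regression with many coefficients and two observations. There the loss grows linearly with the dimension. With a diffuse prior and $\gamma=0.1$, VRS ends about $10.8$ nats per dimension below the plain ELBO, while a corrected gradient ends about $1.5$ nats per dimension above it. Making resets rare does not help: it produces a permanent oscillation.

## 2 BACKGROUND

Fix an observation $\mathbf x$, and collect the trainable parameters of the model and the proposal in $u=(\theta,\phi)$. The log-weight is
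$$L=\log p_\theta(\mathbf x,\mathbf z)-\log q_\phi(\mathbf z|\mathbf x),\qquad \mathbf z\sim Q_\phi .$$
Its mean $\mu(u)$ is the ELBO, and $s(u)$ denotes its standard deviation. Unmarked expectations are under $Q_\phi$, and $\nabla$ is the gradient in $u$. We assume that expectations are continuously differentiable and may be differentiated under the integral sign.

**The resampled bound.** Let $\sigma$ be the sigmoid, $[\ell]^+=\log(1+e^\ell)$ the softplus, and $f(\ell)=\sigma(\ell)[\ell]^+$. VRS accepts a proposal with probability $a=\sigma(L+T)$, and $R$ denotes the law of an accepted sample. Put
$$A=L-\log a=[L+T]^+-T,\qquad Z=\mathbb E\,\sigma(L+T),\qquad Y=\mathbb E f(L+T).$$
An accepted sample costs $1/Z$ proposals on average, and the R-ELBO is
$$\mathcal R(u,T)=\mathbb E_R[A]+\log Z=-T+Y/Z+\log Z.\tag{1}$$

**Threshold rules.** Fix $\gamma\in(0,1)$. The *quantile rule* of Grover et al. sets $T$ to the $\gamma$-quantile of $-L$. The *rate rule* of Jankowiak and Phan sets it to the unique $T_\gamma(u)$ with $Z=\gamma$. We study the noise-free version of both algorithms,
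$$\frac{du}{d\tau}=\nabla\mathcal R(u,T),\tag{2}$$
and call it the *VRS flow*. Here $T$ is set by either rule at time $0$ and at later reset times, and is frozen in between. Resetting continuously is also allowed.

### 2.1 Earlier analyses

Grover et al. (2018) show that $\mathcal R$ is monotone in $T$, and Xu et al. (2026) carry this over to implicit proposals. Jankowiak and Phan (2023) bound the variational gap and give a reparameterized estimator of $\nabla_\phi\mathcal R$. They also observe that the learned proposal widens as $\gamma$ decreases. Verine et al. (2024) identify the optimal acceptance function for a given budget and use it in GAN training. Shin et al. (2026) and Kurennoy et al. (2026) compare related samplers for a fixed proposal. We know of no earlier analysis of the limits of Eq. (2).

Rainforth et al. (2018) show that tighter importance weighted bounds can harm the proposal through gradient noise. The effect studied here occurs with exact gradients. Approximately normal log-weights are used to analyze importance weighting in high dimension by Daudel et al. (2023) and Daudel and Roueff (2024). Low-rank regression is a known stress test for mean-field inference (e.g., Odgers et al., 2026).

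**Tail objectives.** When the log-weights are widely spread, the R-ELBO resembles a tail mean of $L$, or conditional value at risk (Rockafellar and Uryasev, 2000). Tamar et al. (2015) show that the score function gradient of a tail mean needs the quantile as its baseline, and that omitting it can cause arbitrarily large errors. Proposition 1 is the analogue of their formula for a soft test. Our main contribution is to determine the consequences of the particular baseline that VRS uses.

## 3 THE FROZEN-THRESHOLD BIAS

Any proposal can improve its bound by rejecting more often, so parameters have to be compared at equal cost. We therefore evaluate them by
$$J_\gamma(u)=\mathcal R(u,T_\gamma(u)).$$

### 3.1 Gradients and baselines

For a scalar $b$, define the vector $G_b$ by its two components:
$$G_b^\phi=\mathbb E_R\big[(A-b)\,a\,\nabla_\phi\log q_\phi\big],\qquad G_b^\theta=\mathbb E_R\big[\big(1+(A-b)(1-a)\big)\nabla_\theta\log p_\theta\big].\tag{3}$$
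Unlike the usual score function baseline, $b$ changes the mean of this expression.

**Proposition 1.** *For every $b$,*
$$G_b=\frac{\nabla Y+(1-b-T)\nabla Z}{Z}.\tag{4}$$
*The frozen gradient $\nabla\mathcal R$ equals $G_b$ with $b=\mathbb E_R[A]$. At $T=T_\gamma(u)$, the equal-cost gradient $\nabla J_\gamma$ equals $G_{b^*}$ with*
$$b^*=\frac{\mathbb E[a(1-a)A]}{\mathbb E[a(1-a)]}.$$

Thus VRS compares each sample with the *average* accepted sample. At equal cost it should be compared with a *borderline* one.

The choice $b=\mathbb E_R[A]$ agrees with Lemma 1 of Grover et al. Their Theorem 2, as printed, differs in the signs of the softplus in $A$ and of the covariance for $\theta$. We work with the true gradient of Eq. (1).

### 3.2 A universal overshoot

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and
$$h(t)=\frac{\Phi'(t)}{\bar\Phi(t)},\qquad V(t)=1-h(t)\big(h(t)-t\big),\qquad \tilde h(t)=t+\frac{h(t)-t}{V(t)}.$$
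Here $h$ and $V$ are the mean and variance of a standard normal conditioned to exceed $t$. A subscript $\gamma$ denotes evaluation at $t_\gamma=\bar\Phi^{-1}(\gamma)$.

Informally, if $L$ is normal and $s$ is large, then $\mathcal R\approx\mu+s\,h(t)$ with $t=-(\mu+T)/s$. Holding the cost fixed means holding $t$ fixed, which gives the gradient $\nabla\mu+h\nabla s$. Holding $T$ fixed gives $V(\nabla\mu+\tilde h\nabla s)$. At a frozen threshold, a fall in the ELBO is partly offset by extra rejections, and the next reset takes the offset away.

To make this precise, consider a sequence of problems indexed by the dimension $d$, in coordinates where $u=0$ is a local maximizer of the ELBO. The number of parameters may grow with $d$. Write
$$H=-\nabla^2\mu(0),\quad g=\nabla s(0),\quad v=H^{-1}g,\quad \kappa=g^\top H^{-1}g,\quad \chi(\xi)=\mathbb E e^{i\xi L}.$$
We call the sequence *regular* if for every $K$ there are $c,C>0$ such that the following hold for all large $d$, all $\|u\|\le K$, all $|\alpha|\le K$ and all real $\xi$.

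- **(C1)** $cI\preceq-\nabla^2\mu\preceq CI$, and $\|\nabla\mu(\alpha v)+\alpha g\|\le Cd^{-1/2}$.
- **(C2)** $cd\le s^2\le Cd$, $\ \|\nabla s^2\|\le C\sqrt d$, and $\|\nabla^2s^2\|_{\rm op}\le C$.
- **(C3)** With $e_d(\xi)=\exp(-cd\min\{\xi^2,1\})$ and $D=\nabla\chi-\chi\,(i\xi\nabla\mu-\tfrac12\xi^2\nabla s^2)$,
$$|\chi-e^{i\xi\mu-\xi^2s^2/2}|\le Cd|\xi|^3e_d(\xi),\qquad \|D\|\le C\sqrt d\,|\xi|^3e_d(\xi).$$

Condition (C3) is a central limit theorem that can be differentiated in the parameters. Proposition 2 verifies all three conditions in two standard settings.

**Theorem 1.** *Consider a regular sequence, and fix $\gamma\in(0,1)$ and $K$.*

1. *There are $c,C>0$ such that, for all large $d$, either threshold rule and any reset schedule, every VRS flow with $\|u(0)\|\le K$ satisfies*
$$\|u(\tau)-\tilde h_\gamma v\|\le Ce^{-c\tau}+Cd^{-1/2}.$$
2. *For each fixed $\alpha$ and each fixed rate $\beta\in(0,1)$,*
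$$J_\beta(\alpha v)-J_\beta(0)=\kappa\big(\alpha h_\beta-\alpha^2/2\big)+O(d^{-1/2}).$$
*On any fixed ball, $J_\beta\le J_\beta(h_\beta v)+O(d^{-1/2})$.*
3. *For every $\gamma$ we have $\tilde h_\gamma>2h_\gamma$. The constant is sharp, since $\tilde h_\gamma/h_\gamma\to2$ as $\gamma\to0$.*

Part 3 turns out to be equivalent to the convexity of the normal hazard rate, proved by Sampford (1953). Starting near the ELBO solution matches the original algorithm, whose first phase uses $T=+\infty$.

**Corollary 1.** *Every limit point $u_\infty$ of such a flow satisfies*
$$J_\gamma(u_\infty)=J_\gamma(0)-\tfrac12\kappa\,\tilde h_\gamma(\tilde h_\gamma-2h_\gamma)+O(d^{-1/2}).$$
*If $\liminf\kappa>0$, then for large $d$ VRS training is strictly worse than ELBO training followed by rejection at the same rate.*

*Moreover, $u_\infty$ is locally optimal, up to $O(d^{-1/2})$, for the rate $\gamma'$ defined by $h_{\gamma'}=\tilde h_\gamma$. This rate satisfies $\gamma'=\gamma^{4+o(1)}$ as $\gamma\to0$.*

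In this limit, VRS with $N$ proposals per sample trains for a budget of $N^{4+o(1)}$. By part 2, it beats ELBO training only when evaluated at a stricter rate $\beta$, one with $h_\beta>\tilde h_\gamma/2$.

**Table 1:** The overshoot, and the change in $J_\gamma$ from the ELBO solution in units of $\kappa$ nats.

| $\gamma$ | $\tilde h_\gamma/h_\gamma$ | Optimal change | Change under VRS | $\gamma'$ |
|---|---|---|---|---|
| 0.95 | 4.80 | +0.006 | −0.079 | 0.68 |
| 0.9 | 4.06 | +0.019 | −0.159 | 0.50 |
| 0.5 | 2.75 | +0.318 | −0.659 | 0.036 |
| 0.1 | 2.33 | +1.54 | −1.16 | $6\times10^{-5}$ |

**Proposition 2.** *The following sequences are regular.*

*(a) Product models. Let $p$ and $q$ factor over $d$ blocks that share a parameter $\psi$ of fixed dimension, so that $L=\sum_jL_j$. Put $u=\sqrt d(\psi-\psi_0)$, where $\psi_0$ is a stationary point of the ELBO. Assume the following, with derivatives in $\psi$, uniformly in $j$, $d$ and $\psi$ within a fixed distance of $\psi_0$:*

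- *the Hessian of $\mu/d$ is at most $-cI$;*
- *the first three derivatives of $\mathbb EL_j$ and the first two of $\operatorname{Var}L_j$ are bounded;*
- *$L_j-\mathbb EL_j$, $\nabla L_j$ and the score of the $j$th proposal factor have bounded fourth moments;*
- *$\sup_{|\xi|\ge1}|\mathbb Ee^{i\xi L_j}|\le1-c$.*

*(b) Gaussian mean field. Let the posterior be $\mathcal N(0,\Lambda^{-1})$, scaled so that $\Lambda_{ii}=1$, with $cI\preceq\Lambda\preceq CI$. Put $r_i=\sum_{j\ne i}\Lambda_{ij}^2$ and assume $\sum_ir_i\ge cd$. Let the proposal be $\mathcal N(m,\operatorname{diag}(e^{\eta_i}))$ with $u=(m,\eta)$. In this case*
$$\kappa=\frac{\sum_ir_i^2}{\sum_ir_i}\ge c.$$

In (b), VRS raises the $i$th log-variance by about $\tilde h_\gamma r_i/s$, where $h_\gamma r_i/s$ would be optimal. The loss has no model-independent bound: diagonal blocks of size $n$ with off-diagonal entries $1/2$ give $\kappa=(n-1)/4$.

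### 3.3 Stiff posteriors

In a regular sequence, rejection itself gains order $\sqrt d$ nats and the overshoot gives back only order $\kappa$. We now show that the bias can also outweigh the entire gain.

Let $d$ be even, let $\mathbf 1_1,\mathbf 1_2$ be the indicator vectors of the two halves of the coordinates, and let $\delta\in(0,1)$ and $\rho=1-\delta$. Take the posterior $\mathcal N(0,\Lambda^{-1})$ with
$$\Lambda=\delta I+\rho\,(\mathbf 1_1\mathbf 1_1^\top+\mathbf 1_2\mathbf 1_2^\top).\tag{5}$$
This is a regression with prior precision $\delta$, in which the sum of each half is observed with noise.

We use the proposal of Proposition 2(b) and start at the ELBO solution $u=0$, whose ELBO we call $\mu_0$. By symmetry the flow keeps $m=0$ and a common variance $y=e^{\eta_i}$. Define
$$\nu(w)=\frac{e^w-1-w}{e^w-1},\qquad \omega(w)=\frac{2\cosh w-2-w^2}{e^w-1-w},$$
and let $\nu_\gamma,\omega_\gamma$ be their values at $w_\gamma=-\log(1-\gamma)$.

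**Theorem 2.** *The following hold for the posterior in Eq. (5), under either threshold rule.*

1. *Fix $\gamma$ and $\delta$. With continuous resets and large $d$, the VRS flow converges. As $d\to\infty$, its limiting variance tends to $\tilde y=1/(\delta+\rho\omega_\gamma)$, and*
$$\frac{J_\gamma(u_\infty)-\mu_0}{d}\to\frac12\Big(1+\log\tilde y-(\delta+\rho\nu_\gamma)\tilde y\Big).\tag{6}$$
2. *Fix $\gamma\le0.95$. For every small enough $\delta$ there are $d_0$ and $\tau_0$ with the following property. If $d\ge d_0$ and resets $0,1,2,\dots$ are at least $\tau_0$ apart, then $y\le1.001$ at every even reset and $y\ge1/(2\delta)$ at every odd reset.*

As $\delta\to0$, the right side of Eq. (6) tends to $\frac12(1-\log\omega_\gamma-\nu_\gamma/\omega_\gamma)$. This is about $-0.53$ at $\gamma=0.5$ and $-10.8$ at $\gamma=0.1$. Since $\nu\sim w/2$ and $\omega\sim w^2/6$ near zero, it is asymptotic to $-3/(2\gamma)$ as $\gamma\to0$. The worst-case loss per dimension therefore grows at least linearly with the sampling budget.

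Part 2 covers both values of $\gamma$ used by Grover et al. Each phase increases its own objective, yet training alternates forever between the mean-field solution and a grossly overdispersed one.

## 4 A CORRECTED LEARNING ALGORITHM

Proposition 1 suggests replacing Eq. (2) by $du/d\tau=G_{b^*}$. In regular sequences $b^*=1-T+O(d^{-1/2})$, so the explicit choice $b=1-T$ is also available there.

**Theorem 3.**

1. *In any model, the flow of $G_{b^*}$ with $T=T_\gamma(u)$ and $b^*$ kept current never decreases $J_\gamma$.*
2. *In a regular sequence, let $b$ be set to $b^*$ or to $1-T$ whenever $T$ is reset. Then part 1 of Theorem 1 holds for the flow of $G_b$, with the optimal point $h_\gamma v$ in place of $\tilde h_\gamma v$.*
3. *In part 1 of Theorem 2, either corrected baseline replaces the limit in Eq. (6) by $-\frac12\log(\delta+\rho\nu_\gamma)>0$.*

Algorithm 1 is a stochastic version. Its three expected updates vanish together exactly when $Z=\gamma$, $b=b^*$ and $\nabla J_\gamma=0$. It uses a fixed number of proposals per step and needs no covariance estimate.

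> **Algorithm 1: One step of equal-cost VRS**
>
> **input** parameters $u$, threshold $T$, baseline $b$, rate $\gamma$, batch size $n$, step size $\mathrm{lr}$
>
> 1. Draw $\mathbf z_1,\dots,\mathbf z_n\sim Q_\phi$, compute $a_i$ and $A_i$, and accept each $\mathbf z_i$ with probability $a_i$.
> 2. Sum the integrands of Eq. (3) over the accepted samples, divide by $n\gamma$, and take an ascent step in $u$.
> 3. $T\leftarrow T+\mathrm{lr}\cdot\big(\gamma-\frac1n\sum_ia_i\big)$.
> 4. $b\leftarrow b+\mathrm{lr}\cdot\frac1n\sum_ia_i(1-a_i)(A_i-b)$.

## 5 CONCLUSION

The R-ELBO is a valid bound at every threshold, but freezing the threshold in its gradient changes what is learned. We showed that this reverses the benefit of training with rejection in the central limit regime, and that it causes unbounded losses and oscillation on stiff Gaussian posteriors. A different baseline restores the equal-cost gradient.

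Our results concern exact gradient flows, Theorems 1 and 2 are asymptotic in the dimension, and Theorem 1 is local. Condition (C3) is a smoothness requirement that we have not verified for discrete latent variables, so the sigmoid belief networks of the original experiments are not covered. Extending the analysis to them, and evaluating Algorithm 1 empirically, are natural next steps.

## Appendix

## A Proofs of theoretical results

### A.1 Proposition 1

*Proof.* For a smooth function $k$ evaluated at $L+T$,
$$\nabla_\phi\mathbb Ek=\mathbb E[(k-k')\nabla_\phi\log q_\phi],\qquad \nabla_\theta\mathbb Ek=\mathbb E[k'\nabla_\theta\log p_\theta].$$
Take $k=f+(1-b-T)\sigma$. Since $\sigma'=a(1-a)$ and $f'=a(1-a)(A+T)+a^2$, we have
$$k-k'=a^2(A-b),\qquad k'=a\big(1+(1-a)(A-b)\big).$$
Dividing by $Z$ gives Eq. (4). Differentiating Eq. (1) gives
$$\nabla\mathcal R=\frac{\nabla Y+(1-Y/Z)\nabla Z}{Z},\tag{7}$$
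which is Eq. (4) with $b=Y/Z-T=\mathbb E_R[A]$.

For $b=b^*$, the formula for $k'$ gives $\partial_TY+(1-b^*-T)\partial_TZ=Z$. Also $J_\gamma=-T_\gamma+Y/\gamma+\log\gamma$ and $\nabla T_\gamma=-\nabla Z/\partial_TZ$. Hence
$$\nabla J_\gamma=\frac{\nabla Y}Z+\Big(\frac{\partial_TY}Z-1\Big)\nabla T_\gamma=G_{b^*}.\qquad\blacksquare$$

### A.2 Theorem 1 and Corollary 1

Put $\epsilon=d^{-1/2}$. On a fixed ball, (C1) and (C2) show that $\nabla\mu$ and $\nabla s$ are bounded. They also give $\nabla^2s=(\frac12\nabla^2s^2-\nabla s\nabla s^\top)/s=O(\epsilon)$, so $\nabla s=g+O(\epsilon)$. We first establish the normal approximation.

**Lemma 1.** *Let $t=-(\mu+T)/s$. Uniformly for $u$ in a fixed ball and $T\in\mathbb R$,*
$$Z=\bar\Phi(t)+O(\epsilon),\qquad Y=s\big(\Phi'(t)-t\bar\Phi(t)\big)+O(1),$$
$$s\nabla Z=\Phi'(t)(\nabla\mu+t\nabla s)+O(\epsilon),\qquad \nabla Y=\bar\Phi(t)\nabla\mu+\Phi'(t)\nabla s+O(\epsilon).$$
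*Moreover, $\mathbb Ek(L+T)=s^{-1}\Phi'(t)\int k+O(\epsilon^2)$ for each fixed Schwartz function $k$.*

*Proof.* Let $k''$ be a Schwartz function, with Fourier transform $F_k$. Then
$$k(\ell)=k(0)+k'(0)\ell+\frac1{2\pi}\int F_k(\xi)\,\frac{1+i\xi\ell-e^{i\xi\ell}}{\xi^2}\,d\xi,\tag{8}$$
because the two sides have the same second derivative and agree to first order at $0$.

Say that $k$ has *order* $j$ if $F_k$ is $\xi^j$ times a Schwartz function. Then $f$ has order $0$, the functions $f'$ and $\sigma$ have order $1$, every Schwartz function has order $2$, and $\sigma''$ has order $3$. For order $j$,
$$\int|F_k(\xi)|\,|\xi|\,e_d(\xi)\,d\xi=O(\epsilon^{j+2}).\tag{9}$$

*Values.* Let $L_0\sim\mathcal N(\mu,s^2)$. Taking expectations in Eq. (8) and using (C3) and Eq. (9),
$$\mathbb Ek(L+T)-\mathbb Ek(L_0+T)=-\frac1{2\pi}\int F_k\,e^{i\xi T}\,\frac{\chi-e^{i\xi\mu-\xi^2s^2/2}}{\xi^2}\,d\xi=O(\epsilon^j).$$
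The density of $L_0+T$ is $\pi_0(\ell)=s^{-1}\Phi'(t+\ell/s)$, and its $n$th derivative is $O(\epsilon^{n+1})$ uniformly. The functions $f-\max(\ell,0)$, $f'-1_{\ell>0}$ and $\sigma-1_{\ell>0}$ are integrable. This gives the formulas for $Y$ and $Z$, together with $\mathbb Ef'=\bar\Phi(t)+O(\epsilon)$.

For Schwartz $k$ we have $\int k\pi_0=\pi_0(0)\int k+O(\epsilon^2)$, which gives the last claim of the lemma. It applies to $\sigma'$ and $f''$, both of which integrate to $1$. Finally, $\int\sigma''\pi_0=-\int\sigma'\pi_0'$ gives
$$\mathbb E\sigma''=t\Phi'(t)/s^2+O(\epsilon^3).$$

*Gradients.* Differentiate the expectation of Eq. (8) in $u$. For fixed $d$ and $T$, (C3) bounds the differentiated integrand by a multiple of $|F_k|(1+|\xi|)$, so this is allowed. Subtract the expressions for $\mathbb Ek'$ and $\mathbb Ek''$ obtained by differentiating Eq. (8) in $\ell$. The result is
$$\nabla\mathbb Ek-(\mathbb Ek')\nabla\mu-(\mathbb Ek'')\,s\nabla s=-\frac1{2\pi}\int F_k\,e^{i\xi T}\frac{D}{\xi^2}\,d\xi=O(\epsilon^{j+1}).$$
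Take $k=\sigma$ and $k=f$, and insert the values found above. $\blacksquare$

*Proof of Theorem 1.* We work in a fixed ball.

*Step 1: thresholds.* Under the rate rule, $Z=\gamma$ at a reset. Under the quantile rule, $\mathbb P(L+T>0)\le\gamma\le\mathbb P(L+T\ge0)$. Both indicators differ from $\sigma$ by at most $2\sigma'$, so $Z=\gamma+O(\epsilon)$. In either case Lemma 1 gives $t=t_\gamma+O(\epsilon)$.

Moving $u$ within the ball changes $\mu$ and $s$ by $O(1)$, and hence changes $t$ by $O(\epsilon)$. So $t=t_\gamma+O(\epsilon)$ however old the threshold is.

*Step 2: the two fields.* By Lemma 1,
$$\frac{\nabla Y}Z=\nabla\mu+h_\gamma g+O(\epsilon),\qquad \frac YZ=s(h_\gamma-t_\gamma)+O(1),\qquad \frac{s\nabla Z}Z=h_\gamma(\nabla\mu+t_\gamma g)+O(\epsilon).$$
Substitute these into Eq. (7) and use $h(h-t)=1-V$:
$$\nabla\mathcal R=V_\gamma(\nabla\mu+\tilde h_\gamma g)+O(\epsilon).\tag{10}$$
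Likewise, Eq. (4) gives
$$G_b=\nabla\mu+h_\gamma g+O(\epsilon)\qquad\text{whenever } b+T=O(1).\tag{11}$$
The Schwartz function $\sigma'(\ell)[\ell]^+$ has integral $\int_0^1-\log(1-a)\,da=1$. Lemma 1 therefore gives $b^*+T=1+O(\epsilon)$, and Eq. (11) applies to $\nabla J_\gamma$.

*Step 3: part 1.* Let $\bar u=\tilde h_\gamma v$, whose norm is bounded in $d$. By (C1) and Eq. (10),
$$\nabla\mathcal R=V_\gamma\big(\nabla\mu(u)-\nabla\mu(\bar u)\big)+O(\epsilon).$$
As long as the flow has stayed in the ball of radius $K+\|\bar u\|+1$ around $\bar u$, strong concavity gives
$$\tfrac12\tfrac d{d\tau}\|u-\bar u\|^2\le-cV_\gamma\|u-\bar u\|^2+C\epsilon\|u-\bar u\|.$$
For large $d$ the right side is negative on the boundary, so the flow never leaves this ball. Grönwall's inequality proves part 1.

*Step 4: part 2.* Eq. (11) at rate $\beta$ and (C1) give
$$\tfrac d{d\alpha}J_\beta(\alpha v)=\kappa(h_\beta-\alpha)+O(\epsilon),$$
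and integrating proves the first claim. They also give $\nabla J_\beta(u)=\nabla\mu(u)-\nabla\mu(h_\beta v)+O(\epsilon)$. Integrating along the segment from $h_\beta v$ to $u$ and using the concavity of $\mu$ proves the second.

*Step 5: part 3.* From $h'=h(h-t)$ we get $h''=h\,[(h-t)(2h-t)-1]$. Hence
$$V\,(\tilde h-2h)=(h-t)-\big(1-h(h-t)\big)(2h-t)=h''.$$
Sampford (1953) proves that $h''(t)>0$ for every real $t$, so $\tilde h>2h$.

As $t\to\infty$, the standard expansion $h=t+t^{-1}-2t^{-3}+O(t^{-5})$ gives $V\sim t^{-2}$. Therefore $\tilde h\sim2t\sim2h$. $\blacksquare$

*Proof of Corollary 1.* By Eq. (11), each $J_\beta$ is Lipschitz on fixed balls, uniformly in $d$. Also $u_\infty=\tilde h_\gamma v+O(\epsilon)$. Apply part 2 with $\beta=\gamma$ and with $\beta=\gamma'$. The rate $\gamma'$ exists because $h$ increases from $0$ to $\infty$. As $\gamma\to0$ we have $t_{\gamma'}\sim2t_\gamma$, and $\log\bar\Phi(t)\sim-t^2/2$ gives $\log\gamma'\sim4\log\gamma$. $\blacksquare$

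### A.3 Proposition 2

*Proof of (a).* Let $\mu_j$, $s_j^2$ and $\chi_j$ be the mean, variance and characteristic function of $L_j$. Iterating the standard inequality $1-|\chi_j(2\xi)|^2\le4(1-|\chi_j(\xi)|^2)$ turns the last assumption into
$$|\chi_j(\xi)|\le e^{-c'\min\{\xi^2,1\}}.$$
In particular, $s_j^2$ is bounded below. Each derivative in $u$ contributes a factor $d^{-1/2}$, so (C1) and (C2) follow from the derivative bounds and Taylor's theorem.

Bounded third moments give $|\chi_j-e^{i\xi\mu_j-\xi^2s_j^2/2}|\le C|\xi|^3$. Replacing the $d$ factors of $\chi$ one at a time proves the first bound in (C3).

For the second bound, let $\bar L_j=L_j-\mu_j$ and $\varrho(x)=e^{ix}-1-ix+x^2/2$. Then
$$\bar\chi_j:=\mathbb Ee^{i\xi\bar L_j}=1-\tfrac12\xi^2s_j^2+\mathbb E\varrho(\xi\bar L_j).$$
The analogue of $D$ for block $j$, with gradients in $\psi$, is therefore
$$D_j=e^{i\xi\mu_j}\Big(\nabla\mathbb E\varrho(\xi\bar L_j)+\tfrac12\xi^2(\bar\chi_j-1)\nabla s_j^2\Big).$$
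Here $\nabla\mathbb E\varrho=\mathbb E[\varrho\,\nabla\log q_j+\xi\varrho'\,\nabla\bar L_j]$, where $q_j$ is the $j$th proposal factor. We have $|\varrho(x)|\le|x|^3$, $|\varrho'(x)|\le x^2$ and $|\bar\chi_j-1|\le C|\xi|$. Hölder's inequality then gives $\|D_j\|\le C|\xi|^3$. The bound follows from
$$D=d^{-1/2}\sum_jD_j\prod_{l\ne j}\chi_l.$$

*Proof of (b).* Put $S=\operatorname{diag}(e^{\eta_i/2})$, $B=S\Lambda S-I$ and $\mathbf n=S\Lambda m$. With $\mathbf z=m+S\zeta$ and $\zeta\sim\mathcal N(0,I)$,
$$L=\mu-\mathbf n^\top\zeta-\tfrac12(\zeta^\top B\zeta-\operatorname{tr}B),$$
$$\mu=\text{const}+\tfrac12\sum_i(\eta_i-e^{\eta_i})-\tfrac12m^\top\Lambda m,\qquad s^2=\tfrac12\operatorname{tr}B^2+\|\mathbf n\|^2.$$
Let primes denote derivatives along a unit direction, and let $\Delta$ be the diagonal matrix of its $\eta$-components, so that $\|\Delta\|_F\le1$. With $M=B+I$,
$$B'=\tfrac12(\Delta M+M\Delta),\qquad B''=\tfrac14(\Delta^2M+2\Delta M\Delta+M\Delta^2).$$
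On a fixed ball, $\|B\|_{\rm op}$, $\|B'\|_F$, the trace norm of $B''$, and the norms of $\mathbf n,\mathbf n',\mathbf n''$ are all bounded. The off-diagonal entries give $\operatorname{tr}B^2\ge cd$. This proves (C2).

At $u=0$ we have $s^2=\frac12\sum_ir_i$, $\partial_{\eta_i}s^2=r_i$ and $\nabla_ms^2=0$. So $v$ has no $m$-component, and $v_i=r_i/s=O(\epsilon)$. This gives the formula for $\kappa$, and the Cauchy–Schwarz inequality gives $\kappa\ge\frac1d\sum_ir_i\ge c$. Each $\eta$-coordinate of $\nabla\mu(\alpha v)+\alpha g$ equals $\frac12(1+\alpha v_i-e^{\alpha v_i})=O(1/d)$. The Hessian bounds are immediate, so (C1) holds.

In an eigenbasis of $B$, with eigenvalues $\lambda_j$, the variable $L-\mu$ is a sum of $d$ independent terms with bounded third moments. The characteristic function of the $j$th term has modulus at most
$$(1+\xi^2\lambda_j^2)^{-1/4}\le e^{-c\lambda_j^2\min\{\xi^2,1\}},$$
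and so does that of its normal counterpart. Hence $|\chi|\le e_d$, and replacing factors one at a time gives the first bound in (C3).

Finally, with $U=(I+i\xi B)^{-1}$,
$$\log\chi=i\xi\mu+\tfrac{i\xi}2\operatorname{tr}B-\tfrac12\operatorname{tr}\log(I+i\xi B)-\tfrac12\xi^2\,\mathbf n^\top U\mathbf n.$$
The component of $D$ along our direction is therefore
$$\tfrac{i\xi^3}2\,\chi\,\Big(\operatorname{tr}(B'B^2U)+(\mathbf n^\top BU\mathbf n)'\Big).$$
Since $\|U\|_{\rm op}\le1$ and $(BU)'=UB'U$, the bracket is $O(\sqrt d)$. $\blacksquare$

### A.4 Theorem 2

Write $\mathbf z=\sqrt y\,\zeta$ with $\zeta\sim\mathcal N(0,I)$. Let $2W$ be the squared norm of the projection of $\zeta$ on the span of $\mathbf 1_1,\mathbf 1_2$, and put $X=(\|\zeta\|^2-2W)/d$. Then $W$ is standard exponential, $X$ is independent of $W$, and $X\to1$ in $L^2$. Direct substitution gives
$$L=\mu_0+\tfrac d2\big[\log y+(1-\delta y)(X+2W/d)-\rho yW\big].$$
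We describe the threshold by the number $w$ defined through
$$\rho yw=\tfrac2d(\mu_0+T)+1+\log y-\delta y.\tag{12}$$
Let $\partial$ denote the derivative in $\log y$ at fixed $T$. By symmetry, the flow is $\frac d{d\tau}\log y=\frac1d\partial\mathcal R$.

**Lemma 2.** *Fix $\delta$. As $d\to\infty$, uniformly for $(y,w)$ in compact subsets of $(0,\infty)^2$, both $Z$ and $\mathbb P(L+T>0)$ tend to $Z_w:=1-e^{-w}$, and $b^*+T\to1$. Also*
$$\tfrac1d\partial\mathcal R\to\frac{\nu(w)}{2Z_w}\big[1-\delta y-\rho y\,\omega(w)\big],\tag{13}$$
$$\tfrac1d(\mathcal R-\mu_0)\to\tfrac12\big[1+\log y-\delta y-\rho y\,\nu(w)\big].\tag{14}$$

*Proof.* It suffices to argue along convergent sequences of $(y,w)$. We have $L+T=\frac{d\lambda}2(w_d-W)$, where
$$\lambda=\rho y-\tfrac2d(1-\delta y)\to\rho y,\qquad w_d=\frac{\rho yw+(1-\delta y)(X-1)}\lambda\to w\ \text{ in }L^2.$$
This gives the limits of $Z$ and $\mathbb P(L+T>0)$. At fixed $\zeta$,
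$$\tfrac2d\partial L=1-\delta y(X+2W/d)-\rho yW.$$
The functions $f-\max(\ell,0)$ and $f'$ are bounded, and $f'$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Since $\mathbb E[W\mid W<w]=\nu(w)$, it follows that
$$\frac{2Y}{dZ}\to\rho y(w-\nu),\qquad \frac{2\,\partial Y}{dZ}\to1-\delta y-\rho y\nu.\tag{15}$$
The first limit, with Eqs. (1) and (12), gives Eq. (14).

In $\partial Z=\mathbb E[\sigma'(L+T)\,\partial L]$, condition on $X$ and substitute $W=w_d-2\ell/(d\lambda)$:
$$\partial Z=\frac1\lambda\,\mathbb E\int\sigma'(\ell)\,e^{-W}1_{W>0}\,\tfrac2d\partial L\;d\ell\ \to\ \frac{e^{-w}}{\rho y}(1-\delta y-\rho yw).\tag{16}$$
The limit is justified because the integrand is at most $C\sigma'(\ell)(1+X)$ in absolute value. The same substitution gives $b^*+T\to\int\sigma'(\ell)[\ell]^+d\ell=1$.

Now Eq. (7) yields
$$\tfrac2d\partial\mathcal R\to(1-\delta y-\rho y\nu)-\pi\,(1-\delta y-\rho yw),\qquad \pi=(w-\nu)e^{-w}/Z_w.$$
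Using $\nu=1-we^{-w}/Z_w$, one finds
$$1-\pi=\frac{\nu}{Z_w},\qquad \frac{\nu-\pi w}{1-\pi}=\frac{Z_w^2-w^2e^{-w}}{Z_w-we^{-w}}=\omega(w).$$
This is Eq. (13). $\blacksquare$

**Lemma 3.** *For $w>0$ we have $0<\omega(w)<1$ and $\omega(w)\le\min\{w/4,\,w^2/6\}$. Also $\omega(w)\to1$ as $w\to\infty$.*

*Proof.* The numerator of $\omega$ is $2\sum_{k\ge4,\,k\text{ even}}w^k/k!$ and its denominator is $\sum_{k\ge2}w^k/k!$. Positivity and the limit are clear. The denominator exceeds the numerator by $1-w+w^2-e^{-w}>0$. The bound $w^2/6$ holds coefficient by coefficient, because $k(k-1)\ge12$ for $k\ge4$.

For the bound $w/4$, expand $w$ times the denominator minus $4$ times the numerator. The terms of degree at least $8$ are nonnegative, and the others sum to
$$\frac{w^3}{720}\Big(10(6-w)^2+w^2\big((w-1)^2+19\big)\Big)>0.\qquad\blacksquare$$

*Proof of Theorem 2.* By Lemma 2 and monotonicity in $T$, either rule resets $w$ to $w_\gamma+o(1)$, uniformly for $y\in[1,1/\delta]$.

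*Part 1.* With continuous resets the flow is autonomous and one-dimensional. By Eq. (13), its field converges uniformly on $[1,1/\delta]$ to a positive multiple of $1-y/\tilde y$. Lemma 3 gives $1<\tilde y<1/\delta$. So $y$ increases to a limit $\tilde y+o(1)$, and Eq. (14) gives Eq. (6).

*Part 2.* Let $\Gamma=1-\delta y-\rho y\,\omega(w)$ be the bracket in Eq. (13). After a reset at $(y_0,w_0)$, Eq. (12) shows that
$$\rho yw=\rho y_0w_0+\log(y/y_0)-\delta(y-y_0)\tag{17}$$
until the next reset. The right side increases in $y$ on $(0,1/\delta]$.

*Upward phase.* Suppose $y_0\in[1,1.001]$. Since $w_\gamma\le\log20<2.996$, we have $y_0w_0\le3$ for large $d$. On $[y_0,1/\delta]$, Eq. (17) then gives $\rho w_0\le\rho yw\le3+\log y$. By Lemma 3,
$$\rho y\,\omega(w)\le\frac{\Psi(y)}\rho,\qquad \Psi(y)=\min\Big\{\frac{3+\log y}4,\ \frac{(3+\log y)^2}{6y}\Big\}.$$
The first entry is below $1$ for $y<e$. The second is at most $16/(6e)<1$ for $y\ge e$. Since $\Psi$ is continuous and vanishes at infinity, $\sup_{y\ge1}\Psi<1$.

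Choose $y_*$ with $\Psi\le1/4$ on $[y_*,\infty)$. Treating $y\le y_*$ and $y\ge y_*$ separately shows that, for small $\delta$,
$$\Gamma\ge1-\delta y-\Psi(y)/\rho>0\quad\text{on }[y_0,1/(2\delta)].$$
At $y=1/\delta$ we have $\Gamma=-\rho y\,\omega<0$.

*Downward phase.* Suppose $y_0\in[1/(2\delta),1/\delta]$, and take $d$ large enough that $w_0\ge\frac34w_\gamma$. For small $\delta$ and $y\in[1,y_0]$, Eq. (17) gives
$$\rho y_0w_0\ge\rho yw\ge\rho y_0w_0-\log y_0\ge\tfrac12\rho y_0w_\gamma.$$
Thus $w\ge\max\{w_\gamma/2,\ w_\gamma/(4\delta y)\}$. Let $\omega_0=\inf_{w\ge w_\gamma/2}\omega(w)$, which is positive by Lemma 3, and assume $\delta\le1/2$.

If $y\ge3/\omega_0$, then $\rho y\,\omega\ge3/2$. If $1.001\le y\le3/\omega_0$, then $w\ge w_\gamma\omega_0/(12\delta)$, so $\rho y\,\omega>1$ for small $\delta$. Hence $\Gamma<0$ on $[1.001,y_0]$. At $y=1$ we have $\Gamma=\rho(1-\omega)>0$.

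*Conclusion.* Fix $\delta$ small enough for both phases. All pairs $(y,w)$ above lie in one compact subset of $(0,\infty)^2$, and by compactness the strict inequalities for $\Gamma$ hold with a uniform margin. By Lemma 2, the true field has the same signs, with a uniform margin, for $d\ge d_0$.

So there is a time $\tau_0$ within which an upward phase enters $[1/(2\delta),1/\delta]$ and a downward phase enters $[1,1.001]$. Each then stays in its interval until the next reset. Induction from $y(0)=1$ completes the proof. $\blacksquare$

### A.5 Theorem 3

*Proof.* In part 1, Proposition 1 gives $\frac d{d\tau}J_\gamma=\|\nabla J_\gamma\|^2\ge0$.

In part 2, $b+T=1+O(\epsilon)$ for both choices, so Eq. (11) holds. Step 3 of the proof of Theorem 1 then applies with $\bar u=h_\gamma v$ and with $1$ in place of $V_\gamma$.

In part 3, $b+T\to1$ by Lemma 2. By Eqs. (4), (15) and (16), the field for $\log y$ converges uniformly on $[1,1/\delta]$ to $\frac12(1-\delta y-\rho y\nu_\gamma)$. Since $0<\nu_\gamma<1$, the flow converges to $y=1/(\delta+\rho\nu_\gamma)+o(1)$. Eq. (14) gives the stated value. $\blacksquare$
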